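\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\def\beginproof{\noindent{\bf Proof.}\quad}
\def\qed{\hfill$\diamondsuit$\medskip}
\def\En{\mathcal{E}}
\def\Gr{\mathcal{G}}
\def\Gen{\mathcal{L}}
\def\one{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the cost of one extra triangle in the dynamics of Social Balance (with an application to XOR-SAT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triad dynamics of Antal, Krapivsky and Redner with $p=1/3$ repeatedly flips a random edge of a random imbalanced triangle. Istrate proved that it reaches balance in $O(n^3)$ expected steps on graphs with $n$ triangles in which every edge lies in exactly two triangles. We determine how far this hypothesis can be relaxed. The {\em excess} of a graph is $\sum_e\max\{t(e)-2,0\}$, where $t(e)$ counts the triangles containing $e$. For $p=1/3$ we prove:
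\begin{enumerate}
\item Adding one triangle to a triangulated sphere of bounded degree can raise the time to balance from $O(n^3)$ to $\exp(\Omega(\sqrt n))$, even from a uniformly random initial state.
\item On every graph of excess at most $k$, where $k\geq1$, the expected time from any initial state is $\exp(O(\sqrt{kn}))$.
\item This bound is attained, up to the constant in the exponent, for all large $n$ and all $1\leq k\leq n$.
\end{enumerate}
The same bounds hold for the random walk algorithm on satisfiable 3-XOR-SAT instances with $n$ equations, where the excess counts the occurrences of variables beyond their second.
\end{abstract}

\section{Introduction}

In Heider's theory of social balance a triangle of friendly and hostile relations is under strain when it has an odd number of hostile sides. Antal, Krapivsky and Redner \cite{akr} proposed a dynamics that repairs such triangles one at a time. When its parameter $p$ equals $1/3$, it is the random walk algorithm for a system of 3-XOR equations \cite{radicchi}.

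Istrate \cite{istrate} studied this dynamics on general networks. If every edge lies in exactly two triangles, the imbalanced triangles perform annihilating random walks, and he deduced a cubic bound on the time to balance. He obtained the corresponding bound for formulas in which every variable occurs twice \cite[Theorems 4 and 5]{istrate}. These are the Tseitin formulas, which still serve as an easy family for the algorithm \cite{gao}.

Exponential lower bounds are known far from this class. Kaski \cite{kaski} proved one for random systems with $d\geq6$ variables per equation and $d$ equations per variable. Istrate, Bonchi\c{s} and Marin \cite{ibm} gave one for the complete 5-uniform system, together with polynomial upper bounds under a drift condition imposed on all states. In these hard instances {\em every} variable occurs many times. One might expect that a few edges lying in three triangles cost only a constant or a polynomial factor.

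We show that a single such edge can cost $\exp(\Omega(\sqrt n))$, and that the worst case over graphs of excess at most $k$ is
\[
\exp\big(\Theta(\sqrt{kn})\big)\qquad(p=1/3,\ 1\leq k\leq n).
\]
To our knowledge no superpolynomial lower bound was known for sublinear excess. Nor do we know of an earlier subexponential upper bound valid for all instances of excess one. The general analysis of the algorithm \cite{schoning} is exponential in the number of variables.

The lower bound (Theorem~\ref{lower}) works as follows. A walker crossing the exceptional edge sometimes turns into three. We surround this edge by a surface on which each walker returns to it about once every $n$ time units, while two given walkers take much longer to meet. A large population then sustains itself. The proof uses a dual voter model, and owes its plan to the theory of voter model perturbations \cite{cdp,huo}. There a weak perturbation acts at every site, whereas here a strong one may act at a single place.

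The upper bound (Theorem~\ref{upper}) uses a potential function of a different kind from those in \cite{istrate,ibm}. It is a correlation function of a Gaussian field confined to $[-1,1]$.

\section{Preliminaries}

\begin{definition}
{\bf Triad dynamics with $p=1/3$.} The edges of a graph $G$ are labeled $\pm1$, and a triangle is {\em imbalanced} if the product of its labels is $-1$. A step chooses an imbalanced triangle and one of its edges, both uniformly, and flips that edge. We write $T$ for the number of steps until no triangle is imbalanced, and $\tau_{SB}(G)$ for the maximum of $E[T]$ over initial labelings.
\end{definition}

\begin{definition}
A {\em system} is a hypergraph $H$, possibly with repeated hyperedges, in which every vertex lies in exactly three hyperedges. Hyperedges of size one are {\em loops}, those of size two are {\em graph edges}, and the others are {\em exceptional}. The {\em excess} of $H$ is $\sum_e\max\{|e|-2,0\}$.
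\end{definition}

The {\em triadic dual} of $G$ \cite{istrate} is a system. Its vertices are the triangles of $G$, and each edge of $G$ gives the hyperedge formed by the triangles containing it. Edges in no triangle are ignored.

\begin{definition}
{\bf The ball process.} Every pair $(v,e)$ with $v\in e$ has a Poisson clock of rate one. A set $\xi$ of vertices holds balls. When $(v,e)$ rings and $v\in\xi$, the set $\xi$ is replaced by $\xi\triangle e$.
\end{definition}

A {\em state} is a set $F$ of hyperedges, namely the negative edges. Its balls are the set $\partial F$ of vertices lying in an odd number of members of $F$, and the move $(v,e)$ replaces $F$ by $F\triangle\{e\}$. The triad dynamics is the jump chain of this process. While $\xi\neq\emptyset$, the jump rate in a system with $n$ vertices is between $3$ and $3n$.

On a graph we write
\[
\Delta f(v)=\sum_{u\sim v}(f(u)-f(v)),\qquad
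\En(f)=\sum_{\text{edges }uv}(f(u)-f(v))^2,
\]
and $\En_\lambda(f)=\En(f)+\lambda\|f\|^2$. Norms are $\ell^2$ norms for the counting measure unless marked otherwise. The random walk has semigroup $p_t=e^{t\Delta}$, and $\Gr_\lambda=\int_0^\infty e^{-\lambda t}p_t\,dt$ satisfies $\En_\lambda(\Gr_\lambda f)=\ip f{\Gr_\lambda f}$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Connection with a voter model}

\begin{definition}
The {\em spin process} on a system has configurations $\sigma\in\{\pm1\}^{V(H)}$. When $(v,e)$ rings, $\sigma(v)$ is replaced by $\prod_{u\in e\setminus\{v\}}\sigma(u)$.
\end{definition}

Along graph edges this is the voter model. Write $\sigma^\xi=\prod_{v\in\xi}\sigma(v)$. The following is the usual duality of cancellative systems \cite{griffeath}; see \cite{ibm} for hypergraph voter models.

\begin{lemma}\label{dual}
For fixed $\xi_0,\sigma_0$ we have $E[\sigma_0^{\xi_t}]=E[\sigma_t^{\xi_0}]$. If $F$ and $\sigma_0$ are uniformly random and $\xi_0=\partial F$, then
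\[
\Pr[\xi_t=\emptyset]=\Pr[\sigma_t^e=1\text{ for every hyperedge }e].
\]
\end{lemma}
\beginproof
In either process a ring of $(v,e)$ multiplies $\sigma^\xi$ by $\sigma^e$ if $v\in\xi$, and preserves it otherwise. The two generators thus agree on this function, which gives the first identity. Now average it. The mean of $\sigma_0^\xi$ over $\sigma_0$ is the indicator of $\xi=\emptyset$, and the mean of $\sigma^{\partial F}$ over $F$ is $\prod_e(1+\sigma^e)/2$.
\qed

\section{Time to social balance with a few extra triangles}\label{sec-lower}

\begin{theorem}\label{lower}
There are $c,n_0>0$ such that for all $n\geq n_0$ and $1\leq k\leq n$ some graph $G$ has the following properties.
\begin{enumerate}
\item It has at most $n$ triangles, maximum degree at most $8$, and a connected triadic dual. At most $k$ edges lie in three triangles, and all others lie in one or two.
\item For $p=1/3$ and a uniformly random initial labeling,
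\[
\Pr\big[T\leq e^{c\sqrt{kn}}\big]\leq e^{-c\sqrt{kn}}.
\]
\item If $k=1$ then $G$ is planar. It arises from a triangulated sphere, every edge of which lies in exactly two triangles, by joining one new vertex to the two ends of an edge.
\end{enumerate}
\end{theorem}

By \cite[Theorem 4]{istrate}, deleting the new vertex in part 3 brings the time down to $O(n^3)$. The proof takes up the rest of this section.

\subsection{The construction}

We use integers $1\leq r<\kappa\leq m$ and put $L=4^m$. First $r$ and then $\kappa$ will be fixed as large absolute constants. Constants may depend on these two only after they have been fixed, and never depend on $m$ or $k$.

\paragraph{The skeleton.}
Take the complete binary tree with levels $0,\dots,\kappa+2m$. Replace each edge between levels $j-1$ and $j$ by a path, called a {\em segment}, of length
\[
\ell_j=\max\{1,4^{j-\kappa-m}\}.
\]
Call the result $X$, its vertices {\em nodes}, and let $X_x$ be the subtree rooted at $x$. If $x$ has level $j\leq\kappa$, then $|X_x|=\Theta(2^{\kappa-j}L^2)$, and along any path descending from $x$,
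\begin{equation}\label{pathsum}
\sum_{w\in\text{path}}|X_w|\leq|X_x|\Big(1+\sum_{i=1}^{\kappa+2m-j}2^{-i}\ell_{j+i}\Big)\leq4|X_x|.
\end{equation}

\paragraph{The surface.}
Subdivide each face of the icosahedron regularly into $100$ triangles. The twelve vertices of degree five are the {\em poles}. Deleting a pole leaves a hole bounded by a chordless pentagon. Take one copy of this sphere for each node. For each edge of $X$, delete an unused pole in each of the two copies and identify the two pentagons. The result is a triangulated sphere. If $k=1$, we write both $D$ and $\overline D$ for its dual cubic graph.

If $k>1$, choose permutations $\pi_1,\pi_2$ of $\{1,\dots,k\}$ such that every $f$ of mean zero satisfies
\begin{equation}\label{expander}
\sum_zf(z)^2\leq C\sum_{i=1,2}\sum_z(f(z)-f(\pi_iz))^2.
\end{equation}
Random permutations do this for large $k$ \cite{friedman}, and a cyclic permutation suffices for bounded $k$. At each node of level $\kappa$ open two further pairs of holes. Gluing the holes of each pair to one another creates {\em handles}, and we let $\overline D$ be the dual graph of this surface. The surface we use consists of $k$ copies of the surface with holes. The first hole of pair $i$ in copy $z$ is glued, by the same identification, to the second hole of that pair in copy $\pi_iz$. Its dual graph $D$ is a $k$-fold cover of $\overline D$.

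The pentagons are chordless and far apart. Hence in all these surfaces every 3-cycle is a face, and every edge lies in exactly two triangles. Pentagon vertices have degree $8$ and the others at most $6$.

\paragraph{The extra triangles.}
In the sphere at the root choose an edge at distance at least $3$ from all poles, and let $a,a'\in\overline D$ be its two triangles. In each copy $z$ join a new vertex to both ends of this edge. This defines $G$, which is planar when $k=1$.

The triadic dual is obtained from $D$ by replacing each edge $a_za'_z$ with the hyperedge $e_z=\{a_z,a'_z,b_z\}$, where $b_z$ is the new triangle and carries two loops. With Section~\ref{sec-xor} in mind we allow more generally that $b_z$ belongs to a {\em gadget} $\Gamma_z$. This is a copy of a fixed connected graph, possibly with loops, attached only through $e_z$. Random walks on $D$ do use the edges $a_za'_z$.

Put $S=\bigcup_z\{a_z,a'_z\}$ and $\tau=|\overline D|=\Theta(2^\kappa L^2)$. Until the last step of the proof, $n=\Theta(k\tau)$ is the number of vertices of this system.

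\subsection{Random walk estimates}

The triangles coming from a node $x$ form a {\em cell} of $\overline D$, which is connected and of bounded size. Fix a vertex $o_x$ in it, taking $a$ at the root. Let $D_x$ be the subgraph induced by the cells of $X_x$, and let $U$ be the union of the cells of level at most $r$. A {\em block} is the preimage in $D$ of $D_x$, for a node $x$ of level $\kappa$. Finally put
\[
\lambda=2^r/\tau\leq1,\qquad h=\Gr_\lambda\one_{\{a,a'\}}\ \text{ on }\overline D.
\]
A superscript on $\En$ restricts it to the edges of a subgraph.

\begin{lemma}\label{walk}
The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Let $x$ have level at most $\kappa$. From any start, the walk on $D_x$, with or without handles, hits $o_x$ in expected time at most $C|D_x|$. Also $\sum_{D_x}(f-f(o_x))^2\leq C|D_x|\,\En^{D_x}(f)$.
\item[(b)] On $\overline D$, $\sum_Uf^2\leq C\En_\lambda(f)$. If $f$ vanishes on the cells of level $r$, then $\sum_Uf^2\leq C\En(f)$.
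\item[(c)] $h\leq C$ everywhere, and $h\leq Ce^{-cr}$ on the cells of level $r$.
\item[(d)] If $f$ has mean $f_B$ on a block $B$, then $\sum_B(f-f_B)^2\leq CL^2\En^B(f)$.
\item[(e)] There are three starting points in $U$ for independent walks such that, with probability at least $1-C2^{-r/2}$, no two meet and none visits $\{a,a'\}$ by time $1/\lambda$.
\end{enumerate}
\end{lemma}
\beginproof
(a) Let $g$ be the Green function of the walk killed at $o_x$. Given $v,y$, let $w$ be the last common ancestor of their nodes. Every path from $v$ to $y$ meets the cell of $w$, so $g(v,y)\leq g(u,y)\leq g(u,u)$ for some $u$ in that cell. Now $g(u,u)$ is the effective resistance between $u$ and $o_x$. It is at most $C$ times the number of nodes on the path from $x$ to $w$. Summing over $y$ and using (\ref{pathsum}) gives $\sum_yg(v,y)\leq C|D_x|$. This bounds the hitting time. It also bounds the norm of the symmetric matrix $g$, which is the second claim.

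(b) Let $y_j^2$ be the sum of $f(o_x)^2$ over level $j$. Each node has two children, so $\sqrt2\,y_j\leq y_{j+1}+d_j$ for $j<r$, where $\sum_jd_j^2\leq C\En(f)$. Taking $\ell^2$ norms over $j<r$, and then comparing values inside each cell, we get
\[
\textstyle\sum_Uf^2\leq C(\En(f)+y_r^2).
\]
This proves the second claim. For $x$ of level $r$ we have $|D_x|\geq c/\lambda$, so (a) gives $f(o_x)^2\leq C\En^{D_x}(f)+C\lambda\sum_{D_x}f^2$. Hence $y_r^2\leq C\En_\lambda(f)$.

(c) Since $\En_\lambda(h)=h(a)+h(a')$, part (b) bounds this quantity by $C$. The maximum of $h$ is attained at $a$ or $a'$. For the decay we use an exponential weight, as in \cite{combes}. Let $w=e^{\alpha j}$ on cells of level $j\leq r$, and $w=e^{\alpha r}$ elsewhere, with $0<\alpha\leq1$. Then
\[
\En_\lambda(wh)=h(a)+h(a')+\sum_{\text{edges }uv}h(u)h(v)(w(u)-w(v))^2
\leq C+C\alpha^2\sum_U(wh)^2.
\]
For a small absolute $\alpha$, part (b) yields $\sum_U(wh)^2\leq C$.

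(d) The block contains $k$ disjoint copies of $D_x$ without handles. Apply (a) to each, and apply (\ref{expander}) to the centered values of $f$ at the lifts of $o_x$. The lifts in copies $z$ and $\pi_iz$ are joined by a path of bounded length within their two cells.

(e) Part (b) and Cauchy--Schwarz give $\ip{\one_U}{\Gr_\lambda\one_U}\leq C|U|$ and $\sum_Uh\leq C|U|^{1/2}$. Averaging over $U^3$, some triple satisfies
\[
\sum_{i<j}\Gr_\lambda(v_i,v_j)+\sum_ih(v_i)\leq C|U|^{-1/2}\leq C2^{-r/2}.
\]
Walks $i$ and $j$ coincide at time $t$ with probability $p_{2t}(v_i,v_j)$. A meeting, or a visit to $\{a,a'\}$, lasts a unit of time with probability at least $c$. So the probability that one occurs by time $1/\lambda$ is at most $C$ times the left side.
\qed

\subsection{The offspring of one ball}

Fix a block $B$, let $\rho$ be the uniform distribution on $B$, and start the ball process from one ball with law $\rho$.

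Balls in $D$ perform annihilating random walks. A move along $a_za'_z$, called a {\em crossing} at $z$, also toggles $b_z$. A move $(b_z,e_z)$, called a {\em birth}, removes the ball at $b_z$ and adds balls at $a_z$ and $a'_z$, which annihilate with any ball already there. Thus
\[
N_t=|\xi_t\cap D|\quad\text{is always odd.}
\]

We realize the process as follows. Every ring of $(b_z,e_z)$ {\em launches} two independent walkers on $D$, from $a_z$ and $a'_z$, which run forever. If the ring is a birth, the new balls follow these walkers until they are annihilated. The initial ball has a walker of its own.

Let $\mu_t(v)=\Pr[v\in\xi_t]$ for $v\in D$, and let $\beta(t)=\max_z\Pr[\xi_t\cap\Gamma_z\neq\emptyset]$. Births at $z$ have intensity at most $\beta(t)$, so
\begin{equation}\label{mu}
\mu_t\leq p_t\rho+\int_0^t\beta(s)\,p_{t-s}\one_S\,ds.
\end{equation}

\begin{lemma}\label{births}
For every sufficiently large $r$ there is $C_r$ such that
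\[
\beta(t)\leq C_r\|\rho\|_\infty e^{\lambda t}\qquad\text{and}\qquad\int_0^\infty e^{-\lambda t}\beta(t)\,dt\leq C_r/k.
\]
\end{lemma}
\beginproof
Call a launched walker {\em young} until it first enters a cell of level $r$, and {\em old} afterwards. The initial walker is old. Since $r<\kappa$, a walker launched at $z$ can cross only at $z$ while young.

By the second part of Proposition~\ref{walk}(b), the walk killed at level $r$ has transition probabilities at most $e^{-ct}$. So, from any position, a young walker makes a young crossing after $t$ more time units with probability at most $Ce^{-ct}$. Its expected number of young crossings is at most $C$. It follows that from one of $a_z,a'_z$ it makes none with probability at least $c$. The same then holds from both, since they are joined by a path of length five that avoids $a_za'_z$.

Define a {\em sweep} of $\Gamma_z$ to be the following sequence of rings, with no other ring in $\Gamma_z$. Each vertex other than $b_z$, in order of decreasing distance from $b_z$, rings for an edge leading towards $b_z$. Then $(b_z,e_z)$ rings. If no crossing at $z$ interferes, a sweep empties the gadget.

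We claim that, whatever the history up to time $s$, the probability that $\Gamma_z$ is occupied at time $s+u$ with no old ball crossing at $z$ in $(s,s+u]$ is at most
\[
\phi(u)=\min\{1,\,C(2^r+u)e^{-c\sqrt u}\}.
\]
We may assume $u\geq1$. Take $\lfloor\sqrt u\rfloor$ consecutive intervals of length $\sqrt u$, starting at $s$. Call an interval {\em good} if
\begin{itemize}
\item the rings of $\Gamma_z$ in its last unit of time form a sweep, and
\item no walker launched at $z$ during the interval makes a young crossing after the start of that last unit.
\end{itemize}
These events are independent, and each has probability at least $c$. Indeed, the number of offending launches before the last unit is Poisson with mean at most $\int_0^\infty Ce^{-ct}dt$, and the sweep launches just two walkers.

At time $s$ there are at most $C2^r$ young balls in copy $z$. Outside an event of probability $C(2^r+u)e^{-c\sqrt u}$, none of them makes a young crossing after time $s+\sqrt u-1$, and no walker launched at $z$ in $(s,s+u]$ makes one after age $\sqrt u-1$. Suppose this holds, some interval is good, and no old ball crosses. Then the sweep empties $\Gamma_z$. It stays empty, because a further birth requires a crossing, and a further crossing requires a birth. This proves the claim. Note that $\int_0^\infty\phi\leq Cr^2$.

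The first crossing by a ball at $z$ is made by an old one. So if $\Gamma_z$ is occupied at time $t$, there was a last crossing at $z$ by an old ball. Summing over its time gives
\begin{equation}\label{renewal}
\beta\leq\phi*(\alpha+\gamma*\beta),
\end{equation}
where $*$ is convolution on $[0,\infty)$. Here $\alpha(t)=p_t\rho(a_z)+p_t\rho(a'_z)$, which does not depend on $z$. The function $\gamma(t)$ is the expected number, among two walkers on $\overline D$ launched from $a,a'$, of those that are old and in $\{a,a'\}$ at age $t$. It accounts for births in all copies together, since a path in $\overline D$ ending at $a$ has exactly one lift ending at $a_z$, and likewise for $a'$.

By Proposition~\ref{walk}(c), $\int e^{-\lambda t}\gamma\leq Ce^{-cr}$ and $\int e^{-\lambda t}\alpha\leq C/k$. Also $\alpha\leq2\|\rho\|_\infty$. For large $r$ we have $(\int\phi)(\int e^{-\lambda t}\gamma)\leq1/2$. Multiply (\ref{renewal}) by $e^{-\lambda t}$ and take $L^\infty$ and $L^1$ norms, which are finite as $\beta\leq1$. Both bounds follow.
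\qed

We now fix $r$ so that Proposition~\ref{births} holds and the probability in Proposition~\ref{walk}(e) is at least $1/2$. By Proposition~\ref{walk}(a) we can fix $A\geq4$ so that, with $t_1=A\tau$, the initial ball reaches $S$ by time $t_1/2$ with probability at least $1/2$. Write $\mathrm{avg}$ for the average over $t\in[0,t_1]$.

\begin{lemma}\label{gain}
$\mathrm{avg}\,\Pr[N_t\geq3]\geq c$.
\end{lemma}
\beginproof
Once the ball has reached $S$, let it cross, step away, and let a birth follow. There are now three balls in $D$ and the gadgets are empty. The graph $U$ without the edge $aa'$ is connected. So a bounded number of further moves, with no crossing or collision, brings the balls to the lifts of the three points of Proposition~\ref{walk}(e). All this happens within one unit of time with probability at least $c$. With probability at least $1/2$ we then have $N_t=3$ for a period of length $1/\lambda\geq ct_1$, which ends by time $t_1$.
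\qed

\subsection{Block averages are pushed towards zero}

Let $M(\sigma)$ be the largest absolute value of the mean of $\sigma$ on a block. For our block $B$, Proposition~\ref{dual} gives
\[
\Psi_t(\sigma):=E[\ip\rho{\sigma_t}\mid\sigma_0=\sigma]=E[\sigma^{\xi_t}].
\]

\begin{lemma}\label{contract}
There are absolute constants $\kappa$ and $\eta>0$ with the following property. For every block there is a multiple $t_B\in(0,3t_1]$ of $\eta$ such that $|\Psi_{t_B}(\sigma)|\leq1/2-\eta$ whenever $M(\sigma)\leq1/2$.
\end{lemma}
\beginproof
Let $t_0=2^{\kappa/2}L^2$, so that $t_0/t_1\leq C2^{-\kappa/2}$. On $D$ write $\sigma=f_0+f_1+f_2$. Here $f_0$ equals the block mean on each block, $f_1=\sigma-f_0$ on the blocks, and both vanish elsewhere. Then $|p_{t_0}f_0|\leq1/2$ and $\|f_2\|^2\leq Ck2^\kappa\leq Cn2^{-\kappa/2}$.

Put $f=p_{t_0}f_1$. Since $f_1$ has mean zero on each block, Proposition~\ref{walk}(d) and the spectral bound $\En(p_{t_0}f)\leq\|f\|^2/t_0$ give
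\[
\|f\|^2=\ip{f_1}{p_{t_0}f}\leq\big(CnL^2\En(p_{t_0}f)\big)^{1/2}\leq(CnL^2/t_0)^{1/2}\|f\|.
\]
Thus $|p_{t_0}\sigma|\leq\min\{1,\,1/2+\varepsilon\}$ for a function $\varepsilon\geq0$ with $\|\varepsilon\|\leq C\sqrt n\,2^{-\kappa/4}$.

Follow the walkers of the balls in $\xi_t\cap D$ for a further time $t_0$, and multiply the values of $\sigma$ at their endpoints. The conditional mean of this product has absolute value
\[
\prod_{v\in\xi_t\cap D}|p_{t_0}\sigma(v)|\leq2^{-N_t}+\sum_{v\in\xi_t\cap D}\varepsilon(v).
\]
Let $J_t$ be the event that a birth, or an annihilation in $D$, occurs in $(t,t+t_0]$. The product equals $\sigma^{\xi_{t+t_0}}$ unless $J_t$ occurs or a gadget is occupied at time $t+t_0$. Therefore
\begin{equation}\label{four}
|\Psi_{t+t_0}(\sigma)|\leq E[2^{-N_t}]+2\Pr[J_t]+2k\beta(t+t_0)+C\sqrt n\,2^{-\kappa/4}\|\mu_t\|.
\end{equation}
The right side does not depend on $\sigma$. We bound its average.

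As $N_t\geq1$, Proposition~\ref{gain} bounds the average of the first term by $1/2-c$. By Proposition~\ref{births}, $k\int_0^{t_1+t_0}\beta\leq C$. This bounds the expected number of births, and there are no more annihilations in $D$ than births. So the next two terms contribute at most $Ct_0/t_1$.

For the last term note that every $f$ on $D$ satisfies
\begin{equation}\label{l2}
(\mathrm{avg}\,\|p_tf\|)^2\leq\mathrm{avg}\,\ip f{p_{2t}f}\leq C\ip f{\Gr_\lambda f}/\tau.
\end{equation}
For $f=\one_S/k$ we have $\ip f{\Gr_\lambda f}\leq C/k$ by Proposition~\ref{walk}(c). Next let $\overline\rho$ be the projection of $\rho$, which is uniform on some $D_x$. For any $f$ on $\overline D$, parts (a) and (b) of Proposition~\ref{walk} and a path from $o_x$ to $a$ give
\[
(\ip{\overline\rho}f-f(o_x))^2\leq C\En(f),\quad(f(o_x)-f(a))^2\leq C\kappa\En(f),\quad f(a)^2\leq C\En_\lambda(f).
\]
Taking $f=\Gr_\lambda\overline\rho$ yields $\ip{\overline\rho}{\Gr_\lambda\overline\rho}\leq C\kappa$, that is, $\ip\rho{\Gr_\lambda\rho}\leq C\kappa/k$. Now (\ref{mu}) and (\ref{l2}) give $\mathrm{avg}\,\|\mu_t\|\leq C\sqrt{\kappa/n}$.

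The average of the right side of (\ref{four}) is thus at most $1/2-c+C\sqrt\kappa\,2^{-\kappa/4}$, with $c,C$ independent of $\kappa$. Fix $\kappa$ so large that $t_0\leq t_1$ and this is at most $1/2-7\eta$, for a constant $\eta>0$. Some $t\in[0,t_1]$ does at least as well as the average. Each spin changes at rate at most $3$, so $|\partial_t\Psi_t|\leq6$. We may therefore round $t+t_0$ up to a multiple of $\eta$.
\qed

From now on $\kappa$ is fixed, so $t_1=\Theta(L^2)$ and $n=\Theta(kL^2)$.

\subsection{Fluctuations}

Let $q_v(\sigma)\leq3$ be the rate at which $\sigma(v)$ changes. Put $q=\sum_vq_v$ and $I_t=\int_0^tq(\sigma_s)\,ds$. The trivial bound on $I_{3t_1}$ is $O(kL^4)$. The gradual lengthening of the segments saves a factor $L$.

\begin{lemma}\label{flips}
From any $\sigma_0$, $\Pr[I_{3t_1}>CkL^3]\leq e^{-kL}$.
\end{lemma}
\beginproof
Consider a segment of length $\ell\geq4$ in one of the $k$ copies. Let $\omega$ minimize $\En$ among functions on $D$ that equal $1$ on its cells and vanish outside the cells of that copy at skeleton distance less than $\ell/4$ from it. Adjacent segments have length at least $\ell/4$. So $\omega$ is supported on $O(\ell)$ vertices, and each vertex lies in $O(1)$ such supports. Linear interpolation shows $\En(\omega)\leq C/\ell$. Since $0\leq\omega\leq1$ and $\omega$ is harmonic where it is not prescribed,
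\[
\|\Delta\omega\|_1=2\En(\omega)\leq C/\ell.
\]

There are $O(kL)$ such segments, and their cells cover all but $O(kL)$ vertices of the system. Let $Q(\sigma)=\sum_\omega\ip\omega\sigma^2$. Then $0\leq Q\leq CkL^3$, and changing one spin changes $Q$ by at most $CL$. Spins in the supports obey the voter rule, so the generator $\Gen$ satisfies
\[
\Gen Q=\sum_\omega\Big(2\ip\omega\sigma\ip{\Delta\omega}\sigma+4\sum_v\omega(v)^2q_v\Big)\geq4q-CkL.
\]
For $\theta=c/L^2$ with $c$ small, it follows that
\[
e^{\theta Q}\Gen e^{-\theta Q}\leq-\theta\Gen Q+C\theta^2L^2q\leq-\theta(3q-CkL).
\]
Hence $\exp(\theta(3I_t-CkLt-Q(\sigma_t)))$ is a supermartingale, and $E[e^{3\theta I_{3t_1}}]\leq e^{CkL}$. Markov's inequality finishes the proof.
\qed

\begin{lemma}\label{conc}
For every block, every $\sigma_0$ and every $t\leq3t_1$,
\[
\Pr\big[|\ip\rho{\sigma_t}-\Psi_t(\sigma_0)|>\eta\big]\leq3e^{-ckL}.
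\]
\end{lemma}
\beginproof
We have $\|\rho\|_\infty\leq C/n$. By (\ref{mu}) and Propositions \ref{walk}(c) and \ref{births}, $\Pr[v\in\xi_s]\leq C/n$ for every vertex $v$ of the system and all $s\leq3t_1$. Consequently
\begin{equation}\label{lip}
\text{changing one spin changes }\Psi_s\text{ by at most }\delta=C/n.
\end{equation}
The martingale $Z_s=\Psi_{t-s}(\sigma_s)$ runs from $\Psi_t(\sigma_0)$ to $\ip\rho{\sigma_t}$. Its jumps have size at most $\delta$ and occur at rate at most $q(\sigma_s)$. So $\exp(\pm\theta(Z_s-Z_0)-\theta^2\delta^2I_s)$ is a supermartingale whenever $0<\theta\delta\leq1$. Since $\delta^2kL^3\leq C/(kL)$, Proposition~\ref{flips} bounds the probability by
\[
2\exp\big(-\theta\eta+C\theta^2/(kL)\big)+e^{-kL}.
\]
Take $\theta=ckL$ with $c$ small.
\qed

\noindent{\bf Proof of Theorem~\ref{lower}.}\quad
Let $\sigma_0$ be uniform, and observe the spin process at multiples of $\eta$. Consider the event that $t$ is the first such time with $M(\sigma_t)>1/2$, and that the block $B$ witnesses this.

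If $t\geq t_B$ then $M(\sigma_{t-t_B})\leq1/2$. By Propositions \ref{contract} and \ref{conc} the event has probability at most $3e^{-ckL}$.

If $t<t_B$, note that $\Psi_t(\sigma_0)$ has mean zero, because the offspring of one ball is never empty. By (\ref{lip}) and the bounded differences inequality, $|\Psi_t(\sigma_0)|\leq1/2-\eta$ except with probability $2e^{-cn}$. Proposition~\ref{conc} then bounds the probability of the event by $5e^{-ckL}$.

Summing over times and blocks, $\Pr[M(\sigma_t)>1/2]\leq C(1+t)e^{-ckL}$ at the observation times. If $\sigma^e=1$ for all $e$, then $\sigma$ is constant on each block and $M(\sigma)=1$. By Proposition~\ref{dual}, the process started from a uniform state is balanced by time $t$ with probability at most $C(1+t)e^{-ckL}$. Holding times have mean at most $1/3$. So, given $T\leq j$, balance is reached by time $j$ with probability at least $2/3$. Hence
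\[
\Pr[T\leq j]\leq C(1+j)e^{-ckL}.
\]

Finally let $n$ and $k$ be as in the theorem. Let $C_0$ bound the number of vertices of the system per copy when $m=\kappa$. Use $k'=\min\{k,\lfloor n/C_0\rfloor\}$ copies, and the largest $m\geq\kappa$ for which there are at most $n$ vertices in all. Then $k'L\geq c\sqrt{kn}$, and the theorem follows for large $n_0$.
\qed

\section{A matching upper bound}

\begin{theorem}\label{upper}
There is $C>0$ such that in every system with $n$ vertices and excess at most $k$, where $k\geq1$, the expected number of moves from any state $F$ until $\partial F=\emptyset$ is at most $e^{C\sqrt{kn}}$. In particular, for $p=1/3$, every graph with $n$ triangles and excess at most $k$ satisfies $\tau_{SB}(G)\leq e^{C\sqrt{kn}}$.
\end{theorem}

\beginproof
The numbers of moves in different components add up, so we may assume that the system is connected. Every ball lies in a member of $F$, so each move shrinks $F$ with probability at least $1/3$. This gives the bound $e^{Cn}$, and we may assume $k\leq n$. Put
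\[
s=\sqrt{n/k}\geq1,\qquad\text{so that}\qquad ks=n/s=\sqrt{kn}.
\]
The exceptional hyperedges have total size at most $3k$. Fix a nonempty set $W_0$ of at most $3k$ vertices containing all of them. We first thin out the balls and then remove the rest.

\begin{lemma}\label{thin}
From any state, with probability at least $e^{-Cks}$, the number of balls is at most $Cks$ at some time before $4s^2$.
\end{lemma}
\beginproof
Let $\mathrm{cut}(W)$ count the graph edges with exactly one end in $W$. Choose $W\supseteq W_0$ minimizing $\mathrm{cut}(W)+|W|/s$. Comparison with $W_0$ gives $\mathrm{cut}(W)\leq12k$ and $|W|\leq12ks$.

Let $Y$ be the graph induced on the complement of $W$, without loops. Let $d(v)$ count the edges from $v\in Y$ to $W$. By minimality, every $A\subseteq Y$ satisfies
\begin{equation}\label{cut}
\sum_{v\in A}d(v)\leq|E(A,Y\setminus A)|+|A|/s.
\end{equation}
In particular every component of $Y$ has at least $s$ vertices. Integrating (\ref{cut}) over the level sets of $f^2$ gives
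\[
\sum_vd(v)f(v)^2\leq\sum_{\text{edges }uv}|f(u)^2-f(v)^2|+\|f\|^2/s\leq3s\,\En_{1/s^2}(f).
\]
Write $\Gr=\Gr_{1/s^2}$ on $Y$ and take $f=\Gr d$. Cauchy--Schwarz gives $\ip df^2\leq12k\cdot3s\ip df$, so
\begin{equation}\label{dGd}
\ip d{\Gr d}\leq36ks.
\end{equation}

Define a {\em restricted} process by forbidding two kinds of moves $(v,e)$:
\begin{itemize}
\item those with $v\in W$ and $e\notin F$;
\item those with $v\in Y$ and $e$ an edge to $W$.
\end{itemize}
The hyperedges meeting $W$ now evolve by the clocks of $W$ alone, and can only leave $F$. So at most $3|W|$ moves are made from $W$. Each ball in $W$ always has a permitted move, whence
\begin{equation}\label{inW}
E\int_0^\infty|\xi_t\cap W|\,dt\leq3|W|.
\end{equation}
In $Y$ the balls perform annihilating random walks, and may also be removed by loops. At most $d(v)$ balls are injected at each $v$, at times independent of the clocks of $Y$. Every ball in $Y$ lies on the random walk path determined by these clocks, started either from a vertex at time $0$ or from an injection.

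Let $\varrho_t(v)$ be the probability that some path started at time $0$ is at $v$ at time $t$. We bound it by the standard voter martingale (cf.\ \cite{dw}). Traced backwards in time, the set of points whose paths lead to $v$ starts as $\{v\}$, and its size goes up and down by one at equal rates. These rates are at least $1$ while the size is strictly between $0$ and $s$. So the size reaches $\lceil s\rceil$ with probability at most $1/s$, and it hits $\{0,\lceil s\rceil\}$ in expected time at most $s$. Therefore
\begin{equation}\label{density}
\int_0^\infty e^{-t/s^2}\varrho_t(v)\,dt\leq2s.
\end{equation}

Let $\zeta$ be an independent exponential time of mean $s^2$. Let $I$ be the integral over $[0,\zeta]$ of the total rate of forbidden moves. By (\ref{inW}), (\ref{density}) and (\ref{dGd}), the restricted process satisfies
\begin{align*}
E[I]&\leq6|W|+2s\,\mathrm{cut}(W)+\ip d{\Gr d}\leq Cks,\\
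E|\xi_\zeta|&\leq|W|+2n/s+\mathrm{cut}(W)\leq Cks.
\end{align*}
With probability at least $1/4$, each of $I$, $|\xi_\zeta|$ and $\zeta$ is at most four times its mean. On paths up to $\zeta$ with no forbidden move, the law of the true process has density $e^{-I}$ with respect to that of the restricted one. The result follows.
\qed

We now define the potential. Put $\nu_v=3\cdot\one_{W_0}(v)+1/s^2$, so that $\sum_v\nu_v\leq10k$, and
\[
\mathcal H(\psi)=\frac12\Big(\sum_{\text{graph edges }uv}(\psi_u-\psi_v)^2+\sum_{\text{loops }\{v\}}(\psi_v-\tfrac12)^2+\sum_v\nu_v\psi_v^2\Big).
\]
Let $\mathbb E$ denote expectation for the probability density proportional to $e^{-s\mathcal H}$ on $[-1,1]^n$. Define
\[
\Phi(F)=\mathbb E\Big[\psi^{\partial F}\prod_{e\in F,\ e\text{ exceptional}}\psi^e\Big]\leq1.
\]

Given the absolute values $|\psi_v|$, the signs $\epsilon_v$ have weights $\exp(\sum_eJ_e\epsilon^e)$. The sum is over graph edges, with $J_{uv}=s|\psi_u\psi_v|$, and loops, with $J_{\{v\}}=s|\psi_v|/2$. For such a measure with $J\geq0$, the Griffiths--Kelly--Sherman inequalities \cite{ks} state that products of signs have nonnegative means and nonnegative covariances. Means therefore increase with $J$, so $\epsilon^e$ has mean at least $\tanh J_e$. By the first inequality,
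\begin{equation}\label{gks}
0\leq\mathbb E[\psi_u^2P]\leq\mathbb E[P]\quad\text{for every monomial $P$ and vertex $u$.}
\end{equation}
The next proof combines this with integration by parts, a standard device for lattice fields (see e.g.\ \cite{bfs}).

\begin{lemma}\label{sub}
For every $v\in\partial F$,
\[
\sum_{e\ni v}\big(\Phi(F\triangle\{e\})-\Phi(F)\big)\geq\Phi(F)/s^2.
\]
\end{lemma}
\beginproof
Write the monomial defining $\Phi(F)$ as $\psi_vP$, and let a prime denote the derivative in $\psi_v$. The degree of $P$ in $\psi_v$ is the number of exceptional $e\in F$ containing $v$. We use (\ref{gks}) to discard squares, and obtain:
\begin{itemize}
\item for a graph edge $e=uv$, $\Phi(F\triangle\{e\})\geq\mathbb E[\psi_uP]$;
\item for a loop $e$, $\Phi(F\triangle\{e\})=\mathbb E[P]\geq\frac12\mathbb E[P]$;
\item for exceptional $e\in F$, $\Phi(F\triangle\{e\})\geq\mathbb E[P/\psi_v]$, and these bounds add up to $\mathbb E[P']$;
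\item for exceptional $e\notin F$, $\Phi(F\triangle\{e\})\geq0$.
\end{itemize}
At most $\nu_v-1/s^2$ exceptional hyperedges contain $v$. So the sum in the statement is at least
\[
\mathbb E[P']-\mathbb E[P\mathcal H']+\Phi(F)/s^2.
\]
Now integrate $(Pe^{-s\mathcal H})'$ over the cube. The result is the integral of $\psi_vPe^{-s\mathcal H}$ over the two faces $|\psi_v|=1$, which is nonnegative by the first Griffiths--Kelly--Sherman inequality. Hence $\mathbb E[P\mathcal H']\leq\mathbb E[P']/s\leq\mathbb E[P']$.
\qed

\begin{lemma}\label{large}
For every state, $\Phi(F)\geq4^{-|\partial F|}e^{-Cks}$.
\end{lemma}
\beginproof
The sign of the monomial defining $\Phi(F)$ is the product of $\epsilon^e$ over the non-exceptional $e\in F$. Given $|\psi|$, its mean is nonnegative. If all $|\psi_v|\geq1/4$, its mean is at least $\tanh(s/16)^{3n}\geq e^{-Cn/s}$, and the monomial has absolute value at least $4^{-|\partial F|-3k}$. So it suffices to show that the box $[1/4,3/4]^n$ has probability at least $e^{-Cks}$.

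Let $\mathcal H_0$ be the homogeneous quadratic part of $\mathcal H$. Since $\mathcal H\geq0$, completing the square shows that the normalizing constant is at most $\int_{\mathbb R^n}e^{-s\mathcal H_0}$. For $\|\varphi\|_\infty\leq1/4$,
\[
\mathcal H(\tfrac12+\varphi)=\mathcal H_0(\varphi)+\tfrac12\sum_v\nu_v(\varphi_v+\tfrac14)\leq\mathcal H_0(\varphi)+3k.
\]
The box therefore has probability at least $e^{-3ks}\Pr[\|\varphi\|_\infty\leq1/4]$, where $\varphi$ is the centered Gaussian vector with density proportional to $e^{-s\mathcal H_0}$.

We bound the last factor by Talagrand's chaining argument \cite{talagrand}. Add a vertex $*$ adjacent to all of $W_0$, with $\varphi_*=0$. Together with the graph edges this gives a connected graph. We have $(\varphi_u-\varphi_v)^2\leq2\,\mathrm{dist}(u,v)\mathcal H_0(\varphi)$, and so $\mathrm{Var}(\varphi_u-\varphi_v)\leq\mathrm{dist}(u,v)/s$.

For $j\geq0$ let $V_j\ni*$ be a maximal set with pairwise distances at least $2^j$, and put $x_j=2^j/s$. Then $V_0$ contains every vertex, and by disjointness of balls $|V_j\setminus\{*\}|\leq Cn/(sx_j)$. Give each $v\in V_j\setminus\{*\}$ a parent $v'\in V_{j+1}$ within distance $2^{j+1}$, and require
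\[
|\varphi_v-\varphi_{v'}|\leq c\min\{x_j,1/x_j\}^{1/4}.
\]
For small $c$ these bounds have sum at most $1/4$ over $j$. Together they then imply $\|\varphi\|_\infty\leq1/4$.

A difference at stage $j$ has variance at most $2x_j$. Its requirement thus holds with probability at least $\exp(-Cx_j^2)$ if $x_j\leq1$, and at least $\exp(-C(1+\log x_j))$ otherwise. \v{S}id\'ak's inequality \cite{sidak} states that $\Pr[|Z_i|\leq\delta_i\text{ for all }i]\geq\prod_i\Pr[|Z_i|\leq\delta_i]$ for every centered Gaussian vector $Z$. It yields
\[
-\log\Pr[\|\varphi\|_\infty\leq\tfrac14]\leq\frac{Cn}s\Big(\sum_{x_j\leq1}x_j+\sum_{x_j>1}\frac{1+\log x_j}{x_j}\Big)\leq Cks.
\]
\qed

We can now finish the proof of Theorem~\ref{upper}. By Proposition~\ref{sub}, the process $e^{-t/s^2}\Phi(F_t)$, stopped when the last ball disappears, is a submartingale. Since $\Phi\leq1$,
\[
\Phi(F_0)\leq\Pr[\xi_t=\emptyset]+e^{-t/s^2}.
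\]
Take $t$ to be a large constant times $ks^3=ns$. By Proposition~\ref{large}, a state with at most $Cks$ balls loses all of them by time $t$ with probability at least $e^{-C'ks}$.

Together with Proposition~\ref{thin}, this shows that from any state all balls disappear within time $Cn^{3/2}$ with probability at least $e^{-Cks}$. Moves occur at rate at most $3n$. Their expected number is therefore at most $Cn^{5/2}e^{Cks}$, and the polynomial factor is absorbed because $ks\geq\sqrt n$.
\qed

\section{Application to 3-XOR-SAT}\label{sec-xor}

An instance of 3-XOR-SAT is a list of linear equations modulo $2$, each in three distinct variables. The algorithm RandomWalk repeatedly flips a random variable of a random violated equation. Following \cite{istrate}, an instance is {\em reduced} if no variable occurs only once and no two equations share two variables. Its {\em excess} is $\sum_x\max\{\mathrm{occ}(x)-2,0\}$, where $\mathrm{occ}(x)$ counts the equations containing $x$.

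\begin{theorem}
There are $c,C,n_0>0$ such that for $n\geq n_0$ and $1\leq k\leq n$:
\begin{enumerate}
\item On every satisfiable instance with at most $n$ equations and excess at most $k$, RandomWalk finds a solution from any assignment in at most $e^{C\sqrt{kn}}$ expected steps.
\item There is a connected, reduced, satisfiable instance with at most $n$ equations, in which at most $k$ variables occur three times and all others exactly twice, with the following property. From a uniformly random assignment, RandomWalk finds a solution within $e^{c\sqrt{kn}}$ steps with probability at most $e^{-c\sqrt{kn}}$.
\end{enumerate}
\end{theorem}
\beginproof
Take the equations as vertices and the variables as hyperedges. Let $F$ be the set of variables on which the current assignment differs from a fixed solution. The violated equations are $\partial F$, so the first part is Theorem~\ref{upper}.

For the second part use the system of Section~\ref{sec-lower}, with all right-hand sides zero. As gadget take $K_4$ with one edge subdivided by $b_z$. This system has no loops, and no two vertices share two hyperedges. The proof of Theorem~\ref{lower} was given for any fixed gadget, so it applies.
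\qed

\section{Conclusions}

The hypothesis behind the cubic bounds of \cite{istrate} admits no exception: one edge in a third triangle, or one variable in a third equation, already rules out any polynomial bound. Beyond that point the logarithm of the worst-case time is of order $\sqrt{kn}$. In particular, for $p=1/3$ the worst case is exponential in $n$ exactly when the allowed excess is linear in $n$.

Our examples with many exceptional edges use expanders, and we do not know whether planar graphs attain the same bound when $k$ grows. We have also not determined the effect of one extra triangle on the triangular lattice, whose geometry is very different from that of our surfaces.

\end{document}
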